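# A direct proof of data-driven local stabilization for linear systems with input saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Seuret and Tarbouriech on the local stabilization of saturated discrete-time linear systems from noisy data. The assumptions are theirs: a bounded disturbance, an energy bound on the noise in the data, and feasibility of their matrix inequalities. The data-based inequality is evaluated at one vector built from the current and the next state, which yields the Lyapunov estimate at once. No model-based theorem, Schur complement, S-procedure or Petersen lemma is used. A separate elementary argument shows that, for informative data, the inequality is equivalent to imposing the model-based one on every system consistent with the data. A scalar example illustrates the result.

**Index Terms.** Saturation, LMI, data-driven control, Lyapunov methods.

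## I. Introduction

Linear matrix inequalities (LMIs) are a standard way to certify robust stability when a model is available [2]. When only noisy measurements are available, the certificate has to cover every system that could have produced them. The usual method first derives a model-based LMI and then eliminates the system matrices, by a matrix S-lemma [3], [4] or by Petersen's lemma [5].

Input saturation adds a second difficulty, since stability is then only regional in general. It is commonly treated by the generalized sector condition [6]. Seuret and Tarbouriech [1, Theorem 2] combined these tools to compute from data a feedback gain, an inner estimate of the basin of attraction and an outer estimate of the attractor. Related designs were obtained for measurement noise in [7], [8] and for nonlinear systems in [9]. The proofs in [8] use a data-based closed-loop representation and Schur complements. Those in [9] use a model-based theorem and Petersen's lemma.

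The proof in [1] also has two stages. The first is a model-based theorem. It involves an S-procedure with three multipliers, two Schur complements, a congruence, a perturbation argument in two small parameters, and separate arguments for invariance and for the undisturbed case. The second stage describes the consistent systems by a quadratic matrix inequality and applies a relaxation lemma.

We replace both stages by the single identity (9) below, in which three terms have a known sign. Under the noise bounds of [1], it proves the stability statements for every feasible point of the design problem, with explicit rates (Theorem 1).

Two complements concern optimality, and Theorem 1 depends on neither. The problem in [1] has strict constraints and never attains its supremum, so Proposition 1 extends the theorem to non-strict constraints and gives conditions for a maximizer to exist. The proof in [1] also asserts that, for informative data, nothing is lost with respect to the robust model-based LMI. Theorem 2 proves this known equivalence from first principles.

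Section II formulates the problem and Section III proves the main theorem. Section IV makes the link with the model-based design. Section V gives an example and Section VI concludes.

**Notation.** For a symmetric matrix, $M\succ0$ ($M\succeq0$) means positive definite (semidefinite), and $*$ denotes a block fixed by symmetry. The $i$th row of $M$ is $M_{(i)}$. Stacked column vectors are written $(a,b,\dots)$, and $\|\cdot\|$ is the Euclidean norm. For $M\succ0$ and $\alpha>0$, we set $\mathcal E(M,\alpha)=\{x: x^\top Mx\le\alpha^{-1}\}$.

## II. Problem formulation

### A. System data

Consider the closed-loop system

$$x^+=Ax+B\operatorname{sat}(Kx)+w, \tag{1}$$

where $x=x_k\in\mathbb R^{n_x}$, $x^+=x_{k+1}$ and $w=w_k$. The matrices $A$ and $B$ are unknown, and $K\in\mathbb R^{n_u\times n_x}$ is to be designed. The saturation acts componentwise: $\operatorname{sat}(u)_i=\operatorname{sign}(u_i)\min(|u_i|,\bar u_i)$, with $\bar u_i>0$.

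**Assumption 1.** For a given $\lambda>0$, one has $\|w_k\|^2\le\lambda$ for all $k\ge0$.

### B. Preliminaries on the saturation

We use the generalized sector condition of [6] in its scalar form. If $v=\operatorname{sat}(u)$, then

$$(v_i-u_i)(v_i+h)\le0\quad\text{whenever } |h|\le\bar u_i. \tag{2}$$

Indeed, $v_i<u_i$ forces $v_i=\bar u_i$, and $v_i>u_i$ forces $v_i=-\bar u_i$.

### C. Control objectives

As in [1], the aim is to find $K$, $W\succ0$ and $\varepsilon$ with three properties.

- **(P1)** For $w=0$, the ellipsoid $\mathcal E(W^{-1},1)$ lies in the basin of attraction of the origin.
- **(P2)** Under Assumption 1, solutions starting in $\mathcal E(W^{-1},1)$ converge to $\mathcal E(W^{-1},\varepsilon)$.
- **(P3)** Among the designs certified by the LMIs, the cost $J=\alpha_1\varepsilon+\alpha_2\operatorname{Tr}(W)$ is maximal, for given $\alpha_1,\alpha_2>0$.

## III. Local data-driven control design

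### A. Data collections and assumption

The states, successor states and saturated inputs of $p$ experiments form the columns of $\mathcal X,\mathcal X^+\in\mathbb R^{n_x\times p}$ and $\mathcal U\in\mathbb R^{n_u\times p}$.

**Assumption 2.** For a known $\Delta_\omega\succ0$, the noise in the data satisfies

$$\omega\omega^\top\preceq p\lambda\Delta_\omega,\qquad\text{where }\ \omega:=\mathcal X^+-A\mathcal X-B\,\mathcal U. \tag{3}$$

### B. Data-driven local stabilization

Fix $\mu\in(0,1)$. The decision variables are scalars $\varepsilon$ and $\eta$, a symmetric $W\in\mathbb R^{n_x\times n_x}$, a diagonal $S\in\mathbb R^{n_u\times n_u}$, and $Y,Z\in\mathbb R^{n_u\times n_x}$. The design problem of [1] is

$$\max\ J\quad\text{s.t.}\quad \varepsilon>1,\quad \eta>0,\quad \Psi\succ0,\quad \Gamma_i:=\begin{bmatrix}W&Z_{(i)}^\top\\ *&\bar u_i^2\end{bmatrix}\succ0\ \ (i=1,\dots,n_u). \tag{4}$$

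Here, with $c:=\lambda\varepsilon/\mu$ and $\Psi_3:=W-cI+\eta(\mathcal X^+\mathcal X^{+\top}-p\lambda\Delta_\omega)$,

$$\Psi=\begin{bmatrix}
(1-\mu)W&Y^\top+Z^\top&0&W&Y^\top\\
*&2S&0&0&S\\
*&*&\Psi_3&-\eta\mathcal X^+\mathcal X^\top&-\eta\mathcal X^+\mathcal U^\top\\
*&*&*&\eta\mathcal X\mathcal X^\top&\eta\mathcal X\mathcal U^\top\\
*&*&*&*&\eta\,\mathcal U\mathcal U^\top
\end{bmatrix}.$$

For $z=(a,b,q,r,s)$, reading off the blocks gives $z^\top\Psi z=f(z)+\eta g(z)$, where

$$\begin{aligned}f(z)={}&(1-\mu)a^\top Wa+q^\top Wq-c\|q\|^2+2b^\top(Ya+Sb+Za)\\&+2r^\top Wa+2s^\top(Ya+Sb),\end{aligned} \tag{5}$$

$$g(z)=\|\mathcal X^{+\top}q-\mathcal X^\top r-\mathcal U^\top s\|^2-p\lambda\,q^\top\Delta_\omega q. \tag{6}$$

The following statement contains [1, Theorem 2].

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $(\varepsilon,\eta,W,S,Y,Z)$ be feasible for (4), and set $K=YW^{-1}$ and $V(x)=x^\top W^{-1}x$. Then every solution of (1) with $x_0\in\mathcal E(W^{-1},1)$ stays in this ellipsoid, and the following hold.*

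1. *If $w=0$, then $V(x_k)\le(1-\mu)^kV(x_0)$. Hence the origin is locally exponentially stable and its basin of attraction contains $\mathcal E(W^{-1},1)$.*

2. *For every disturbance satisfying Assumption 1,*
$$V(x_k)-\varepsilon^{-1}\le(1-\mu)^k\big(V(x_0)-\varepsilon^{-1}\big). \tag{7}$$
*Hence $\mathcal E(W^{-1},\varepsilon)$ is forward invariant and the distance from $x_k$ to it tends to zero.*

3. *If the point is a maximizer, its two ellipsoids are optimal for the cost $J$ among those given by feasible points.*

**Proof.** The diagonal blocks of $\Psi$ show that $W\succ0$ and $S\succ0$. Take $x$ with $V(x)\le1$, and let $v=\operatorname{sat}(Kx)$ and $x^+=Ax+Bv+w$. Choose

$$a=W^{-1}x,\quad b=S^{-1}(v-Kx),\quad q=-W^{-1}x^+,\quad r=A^\top q,\quad s=B^\top q. \tag{8}$$

Then $Wa=x$ and $Ya+Sb=v$, so the second line of (5) equals

$$2q^\top(Ax+Bv)=2q^\top(x^+-w)=-2V(x^+)-2q^\top w.$$

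The vector inside the norm in (6) is $\omega^\top q$. Since $a^\top Wa=V(x)$ and $q^\top Wq=V(x^+)$, we obtain

$$\begin{aligned}0\le z^\top\Psi z={}&(1-\mu)V(x)-V(x^+)+\tfrac1c\|w\|^2\\
&-\tfrac1c\|w+cq\|^2+\eta\,q^\top(\omega\omega^\top-p\lambda\Delta_\omega)q+2b^\top(v+Za).\end{aligned} \tag{9}$$

The three terms on the second line are nonpositive. This is clear for the first, and it is (3) for the second. For the third, evaluating $\Gamma_i$ at the vector $(a,-Z_{(i)}a/\bar u_i^2)$ gives $(Z_{(i)}a)^2\le\bar u_i^2V(x)\le\bar u_i^2$. As $b_i$ has the sign of $v_i-(Kx)_i$, inequality (2) gives $b_i(v_i+Z_{(i)}a)\le0$ for each $i$. Therefore

$$V(x^+)\le(1-\mu)V(x)+\tfrac1c\|w\|^2\le(1-\mu)V(x)+\mu\varepsilon^{-1}\le1. \tag{10}$$

By induction, the solution stays in $\mathcal E(W^{-1},1)$ and (10) holds at every step. Iterating the first bound in (10) with $w=0$ gives item 1, and iterating the second gives item 2. Item 3 holds, as in [1], because $J$ is the objective being maximized. $\square$

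**Remark 1.** The ingredients of (8) have known origins. The pair $(a,b)$ is the usual change of variables for saturated systems. The pair $(r,s)$ is the substitution in the easy direction of [1, Lemma 2]. Estimate (10) is a standard input-to-state Lyapunov inequality [10]. The simplification comes from building $q$ from the actual, disturbed successor state and making all substitutions together. The disturbance then costs one square, and no multiplier has to be constructed.

**Remark 2.** At a feasible point of (4), the inequality $\Psi\succ0$ persists when $\varepsilon$ is replaced by a slightly larger $\varepsilon'$. Applying (7) with $\varepsilon'$ shows that the solutions enter $\mathcal E(W^{-1},\varepsilon)$ in finite time.

### C. Attainment of the optimum

The perturbation in Remark 2 increases $J$, so (4), read literally, has no maximizer. This is why Theorem 1 is stated for all feasible points. The next result gives a setting in which item 3 applies to an exact maximizer. Let (4′) denote problem (4) with all inequalities made non-strict.

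**Proposition 1.** *Under Assumptions 1 and 2, Theorem 1 also holds for (4′). If (4) is feasible, the two problems have the same supremum. If, in addition, this supremum is finite and $\omega\omega^\top\ne p\lambda\Delta_\omega$, then (4′) attains it.*

**Proof.** Strictness was used only to invert $W$ and $S$. Evaluating $\Psi\succeq0$ at $(0,0,q,A^\top q,B^\top q)$ for all $q$ gives

$$W\succeq cI+\eta(p\lambda\Delta_\omega-\omega\omega^\top)\succ0. \tag{11}$$

Also $S\succeq0$. If $S_{ii}=0$, the corresponding row of $\Psi\succeq0$ vanishes, so $Y_{(i)}=-Z_{(i)}$. For $V(x)\le1$ this gives $|(Kx)_i|=|Z_{(i)}a|\le\bar u_i$, hence $v_i=(Kx)_i$. Choosing $b_i=0$ for these indices preserves $Ya+Sb=v$, and the rest of the proof of Theorem 1 is unchanged.

The constraints are affine. Thus the open segment joining a feasible point of (4) to one of (4′) is feasible for (4), and the suprema agree.

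If the supremum is finite, then $\varepsilon$ and $W$ are bounded on the feasible set of (4′). When $\omega\omega^\top\ne p\lambda\Delta_\omega$, (11) bounds $\eta$. The conditions $\Gamma_i\succeq0$ bound $Z$. Finally, with $d_i=\eta(\mathcal U\mathcal U^\top)_{ii}$, the $2\times2$ principal minors of $\Psi$ give $Y_{ij}^2\le W_{jj}d_i$ and $S_{ii}^2\le2S_{ii}d_i$. The feasible set is therefore compact. $\square$

## IV. Link with the model-based design

### A. Matrix-constrained relaxation

The following lemma is a version of [1, Lemma 2] for quadratic forms. Its statement is not new: see also the strict matrix S-lemma [4, Theorem 4.10] and the strict Petersen lemma [5, Fact 1]. The appendix gives a short proof that uses none of these results.

**Lemma 1.** *Let $f(\xi,q,\rho)$ and $g(q,\rho)$ be real quadratic forms in $\xi\in\mathbb R^{n_1}$, $\rho\in\mathbb R^{n_2}$ and $q\in\mathbb R^{n_3}$, with $n_1,n_2,n_3\ge1$. Assume that $g(0,\rho)>0$ for $\rho\neq0$, and that*

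$$\Sigma:=\{\mathcal A\in\mathbb R^{n_2\times n_3}: g(q,\mathcal Aq)\le0\text{ for all }q\}$$

*is nonempty. Then the following are equivalent.*

- *(i) $f(\xi,q,\mathcal Aq)>0$ for all $\mathcal A\in\Sigma$ and all $(\xi,q)\ne0$.*
- *(ii) The form $f+\eta g$ is positive definite for some $\eta>0$.*

**Remark 3.** Lemma 2 of [1] is the case $f=\xi^\top\mathcal M_1\xi+2\xi^\top\mathcal M_2\rho+q^\top\mathcal M_3q$. Nonemptiness of $\Sigma$ is not stated there. It holds in the application, but it cannot be dropped in general. For example, take $f=\xi^2+2\xi\rho_1+\|q\|^2$ and $g=q_1^2-q_2^2+\|\rho\|^2$, with $q,\rho\in\mathbb R^2$. Then $\Sigma$ is empty and (i) holds, whereas (ii) requires both $\eta>1$ and $\eta<1$.

### B. Equivalence of the two designs

Let $\mathcal C$ be the set of all pairs $(A,B)$ satisfying (3). The data are called *informative* if $\left[\begin{smallmatrix}\mathcal X\\ \mathcal U\end{smallmatrix}\right]$ has full row rank. By the lower right $2\times2$ block of $\Psi$, this holds whenever (4) is feasible. The model-based condition of [1, Theorem 1] is

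$$\Phi(A,B):=\begin{bmatrix}(1-\mu)W&Y^\top+Z^\top&WA^\top+Y^\top B^\top\\ *&2S&SB^\top\\ *&*&W-cI\end{bmatrix}\succ0.$$

**Theorem 2.** *Let Assumption 2 hold and let the data be informative. For any $(\varepsilon,W,S,Y,Z)$, one has $\Phi(A,B)\succ0$ for all $(A,B)\in\mathcal C$ if and only if $\Psi\succ0$ for some $\eta>0$. Consequently, exchanging these two conditions in (4) changes neither the certified gains and ellipsoids nor the supremum of $J$.*

**Proof.** Apply Lemma 1 to (5) and (6), with $\xi=(a,b)$, $\rho=(r,s)$ and $\mathcal A=[A\ B]^\top$. Informativity gives $g(0,\rho)>0$ for $\rho\ne0$. The condition $\mathcal A\in\Sigma$ is exactly (3), so $\Sigma$ corresponds to $\mathcal C$ and contains the true system. Finally, $f(\xi,q,\mathcal Aq)$ is the quadratic form of $\Phi(A,B)$. $\square$

## V. Numerical application

The following example can be checked by hand. Let $n_x=n_u=1$, $\bar u_1=1$, $\lambda=0.01$, $\Delta_\omega=0.5$, $p=2$, and

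$$\mathcal X=[1\ \ 0],\qquad \mathcal U=[0\ \ 1],\qquad \mathcal X^+=[1\ \ 1].$$

Then $\mathcal C$ is the disc $(A-1)^2+(B-1)^2\le0.01$, which contains unstable plants. Take $\mu=1/4$ and $(\varepsilon,\eta,W,S,Y,Z)=(25,50,4,1,-3,1.8)$. One finds $c=1$, $\Gamma_1\succ0$, and

$$\begin{aligned}z^\top\Psi z={}&50(r-q+0.08a)^2+50(s-q+0.02b-0.06a)^2\\&+2.5(q+0.4a+0.4b)^2+2.1a^2-3.08ab+1.58b^2.\end{aligned}$$

This form is positive definite because $1.54^2<2.1\times1.58$. The gain is $K=-3/4$, so the input saturates for $|x|>4/3$. By Theorem 1 and Remark 2, for every plant in the disc and every disturbance with $|w_k|\le0.1$, solutions starting in $[-2,2]$ stay there. They enter $[-0.4,0.4]$ in finite time and never leave it.

## VI. Conclusion

The data-driven stabilization theorem of [1] follows from evaluating its matrix inequality at one vector and checking three signs. The same computation gives invariance and convergence rates, and it extends to non-strict constraints. The relaxation lemma is needed only for the equivalence with the robust model-based design, and it reduces to a dimension count and a plane rotation.

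## Appendix: Proof of Lemma 1

The proof of (i)⇒(ii) has two steps, both built on existing ideas. The conclusion of Step 1 follows from [4, Corollary 3.6], which rests on a parametrization of $\Sigma$. We use instead the classical extension of a semidefinite subspace in an indefinite inner product space [11]. Step 2 proves the strict S-lemma [12] by the rotation underlying the rank-one decomposition of [13]. A related elementary proof of Petersen's lemma is given in [14, Lemma B.10].

**Proof.** *(ii)⇒(i).* Substitute $\rho=\mathcal Aq$ and use $g(q,\mathcal Aq)\le0$.

*(i)⇒(ii), Step 1: every $y=(q,\rho)$ with $g(y)\le0$ lies on the graph of some $\mathcal A\in\Sigma$.*

Let $L$ be the graph of any element of $\Sigma$, so that $\dim L=n_3$ and $g\le0$ on $L$. We may assume $y\notin L$. Orthogonality to $y$ for the bilinear form of $g$ is one linear condition, so it holds on some subspace $L_0\subset L$ of dimension $n_3-1$. For $l\in L_0$ and $t\in\mathbb R$,

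$$g(l+ty)=g(l)+t^2g(y)\le0.$$

Hence the $n_3$-dimensional space $L_0\oplus\mathbb Ry$ contains no vector $(0,\rho')$ with $\rho'\neq0$. It is therefore the graph of a matrix, and this matrix belongs to $\Sigma$.

*Step 2: construction of $\eta$.*

Regard $f$ and $g$ as forms in $z=(\xi,q,\rho)$. By Step 1 and (i), $\max(f,g)>0$ on the unit sphere. By compactness, $\max(f,g)>\delta$ there for some $\delta>0$. The forms $\tilde f=f-\delta\|z\|^2$ and $\tilde g=g-\delta\|z\|^2$ thus satisfy

$$\tilde g(z)\le0\ \Longrightarrow\ \tilde f(z)\ge0. \tag{12}$$

Since $\tilde g(\xi,0,0)<0$ for $\xi\ne0$, the number

$$\eta:=\inf\{\tilde f(z):\tilde g(z)=-1\}$$

is finite and nonnegative. By homogeneity and (12), $\tilde f+\eta\tilde g\ge0$ wherever $\tilde g\le0$.

Now take any $z_1,z_2$ with $\tilde g(z_1)=1$ and $\tilde g(z_2)=-1$, and rotate them:

$$z_1'=z_1\cos\theta+z_2\sin\theta,\qquad z_2'=-z_1\sin\theta+z_2\cos\theta.$$

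Every quadratic form $h$ satisfies $h(z_1')+h(z_2')=h(z_1)+h(z_2)$. By continuity, some $\theta\in(0,\pi/2)$ gives $\tilde g(z_1')=0$, and then $\tilde g(z_2')=0$ too. By (12),

$$\tilde f(z_1)+\tilde f(z_2)=\tilde f(z_1')+\tilde f(z_2')\ge0.$$

Taking the infimum over $z_2$ gives $\tilde f(z_1)+\eta\ge0$. By homogeneity, $\tilde f+\eta\tilde g\ge0$ also wherever $\tilde g>0$.

Thus $f+\eta g\ge\delta(1+\eta)\|z\|^2$ for all $z$. If $\eta=0$, replace it by a sufficiently small positive number, which preserves positive definiteness. $\square$
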